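# Sample mean estimation of mutual information from marginal neighbour lists

Claude

*Autonomous unpublished manuscript*

The mutual information between random vectors $X$ and $Y$ is often estimated by listing, for each of $N$ observations, its $k_x$ nearest neighbours in $X$ and its $k_y$ nearest neighbours in $Y$, and averaging a function of the two lists. We determine how long the lists must be, among all such estimators whose terms are polynomially bounded in $N$ and whose lists have length at most $N^{1-\varepsilon}$. If $k_xk_y$ is limited to $\Lambda_N$, then consistency in mean for every density of finite mutual information can be achieved if and only if $\Lambda_N\log N/N\to\infty$. For smooth positive densities on a closed cube, the condition is instead $\Lambda_N\ge N^{1-o(1)}$. If $f$ is the ratio of the joint density to the product of the marginals, the class in which $\exp(f^\alpha)$ has finite mean obeys the first threshold for $0<\alpha<1/2$ and the second for $\alpha\ge1/2$.

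**Keywords:** mutual information; nearest neighbour analysis; lower bounds; Laguerre polynomials

## 1. Introduction

Let $X\in\mathbb R^m$ and $Y\in\mathbb R^n$ have joint density $\phi_z$ and marginal densities $\phi_x$ and $\phi_y$, and write $Z=(X,Y)$. Their mutual information is

$$I=\mathcal E(\log f(Z)),\qquad f(x,y)=\frac{\phi_z(x,y)}{\phi_x(x)\phi_y(y)}.\tag{1.1}$$

Given independent copies $Z_1,\dots,Z_N$ of $Z$, Kraskov *et al.* (2004) estimate $I$ from counts $k_x$ and $k_y$ of the neighbours of each observation in the two marginal spaces. Evans (2008) showed that these counts are large. For independent vectors satisfying a positive density condition, their expectations are at least of order $N^{n/(m+n)}$ and $N^{m/(m+n)}$, and his experiments give nearly the same exponents under dependence. He avoided the cost by using the volumes of neighbour balls, one of which is found in the joint space.

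The two exponents add up to one. In this paper, we ask whether that is a feature of one estimator, or is forced on every sample mean estimator that works from the marginal neighbours alone. Subject to the two side conditions in definition 2.1, we show that it is forced, even for smooth positive densities. The product $k_xk_y$ need not, however, be of order $N$. We construct an explicit estimator that is consistent for every density with $I<\infty$ as soon as the product grows faster than $N/\log N$, and prove that this growth is necessary within the same class of estimators.

The overlap between marginal neighbour lists is used as a measure of association by Friedman & Rafsky (1983), to compare learned representations by Huh *et al.* (2024), and to estimate mutual information by Houghton (2015, 2019). In its basic form, Houghton's estimator is at least $\log(N/K^2)$ for neighbourhoods of size $K$, so it requires $K^2$ to be at least of order $N$. For the estimator of Kraskov *et al.*, Gao *et al.* (2018) prove consistency under regularity conditions, and Gorle & Weissman (2026) find the limit laws of the counts on nearly deterministic Gaussian channels. These results concern particular estimators. We know of no earlier lower bound on list length for a general class of them.

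The logarithmic saving has a counterpart in entropy estimation on large alphabets (Valiant & Valiant 2011; Jiao *et al.* 2015; Wu & Yang 2016) and over smoothness classes (Han *et al.* 2020). We borrow polynomial approximation and moment matching from that work. Its lower bounds are minimax bounds, in which the distribution changes with $N$, whereas each of ours exhibits one fixed density on which the estimator fails. Our explicit estimator adds a correction to the digamma function, in the manner of Grassberger (2003) and Schürmann (2004); Evans (2008) asked how such corrections might be developed for sample mean estimators. The use of Bessel and Laguerre functions to extrapolate Poisson counts has a precedent in Orlitsky *et al.* (2016) and Hao *et al.* (2018).

## 2. Estimation from neighbour lists

### (*a*) *List estimators*

Distances are measured in the $\ell^\infty$ norm, and ties have probability zero. The *$X$-list* of observation $i$ consists of the entries $(j,X_j-X_i)$, $j\ne i$, in order of increasing $\|X_j-X_i\|$. We call $j$ the *label* of the entry. The *$Y$-list* is defined in the same way.

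**Definition 2.1.** A *list estimator with budget $\Lambda_N$* is a sample mean $\hat I_N=N^{-1}\sum_{i=1}^N\xi_i$, where $\xi_i$ is computed by reading initial segments of the two lists of observation $i$. Which list to read next, when to stop and what value to return are measurable functions of $N$, $i$ and the entries read so far. There must be constants $\varepsilon,A>0$ such that, for all large $N$, the numbers $k_x,k_y\ge1$ of entries read and the value returned always satisfy

$$k_xk_y\le\Lambda_N,\qquad \max\{k_x,k_y\}\le N^{1-\varepsilon},\qquad|\xi_i|\le N^A.\tag{2.1}$$

For example, merge the two lists by distance and stop when $k$ labels have occurred twice. The distance reached is that of the $k$th nearest neighbour in the joint space, and the first estimator of Kraskov *et al.* is

$$\hat I_{\mathrm P}=\psi(k)+\psi(N)-\frac1N\sum_{i=1}^N\big(\psi(k_x(i))+\psi(k_y(i))\big),$$

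where $\psi$ is the digamma function. It becomes a list estimator when the reading is cut off at the limits (2.1). Without a cut-off, the geometric mean of $k_xk_y$ exceeds $\exp(\psi(k)+\psi(N)-\hat I_{\mathrm P})$, because $\psi(j)<\log j$. The product is therefore at least of order $N$ whenever the estimate stays bounded. The volume estimator of Evans (2008) lies outside the definition, since it makes a separate search of the joint space.

### (*b*) *The two thresholds*

We call $\hat I_N$ *consistent in mean* if $\mathcal E|\hat I_N-I|\to0$. The dimensions $m,n\ge1$ are arbitrary and fixed.

**Theorem 2.2.**

(i) *If $\Lambda_N\log N/N\to\infty$, some list estimator with budget $\Lambda_N$ is consistent in mean for every density with $I<\infty$.*

(ii) *Otherwise, for every list estimator with budget $\Lambda_N$ and every $0<\alpha<1/2$, there is a density on the unit cube, with uniform marginals and $\mathcal E\exp(f(Z)^\alpha)<\infty$, for which $\mathcal E(\hat I_N)$ does not converge to $I$.*

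**Theorem 2.3.**

(i) *If $\liminf\log\Lambda_N/\log N\ge1$, some list estimator with budget $\Lambda_N$ is consistent in mean for every density such that*

$$\mathcal E\exp\big(c\sqrt{f(Z)}\big)<\infty\quad\text{for some }c>0.\tag{2.2}$$

(ii) *Otherwise, for every list estimator with budget $\Lambda_N$, there is a $C^\infty$ density on the unit cube, with uniform marginals and $1/2\le\phi_z\le3/2$, for which $\mathcal E(\hat I_N)$ does not converge to $I$.*

Theorem 2.3(ii) answers the question about exponents.

**Corollary 2.4.** *Suppose that a list estimator always reads $\mathcal O(N^{\alpha_x})$ and $\mathcal O(N^{\alpha_y})$ entries, and is asymptotically unbiased for all smooth positive densities on the closed unit cube. Then $\alpha_x+\alpha_y\ge1$.*

Condition (2.2) is Hardy's criterion for the law of $f(Z)$ to be determined by its moments (Stoyanov & Lin 2013). Informally, short lists share labels only rarely, and the frequencies of these coincidences reveal the moments of $f(Z)$. The threshold rises when the moments cease to be enough.

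We prove the lower bounds in §3 and construct the estimators in §4. The lower bounds allow full use of the displacements, although our estimators use only the labels.

## 3. Short lists give biased estimates

Fix a list estimator. We may assume that $\varepsilon\le1/2$, and we put

$$\lambda=\max\{\Lambda_N/N,\;N^{-\varepsilon/2}\},\qquad\delta=2(2N^{-\varepsilon})^{1/(m+n)}.$$

### (*a*) *Stretching a density*

A *profile* is a measurable function $h\ge0$ of period one, with $\int_0^1h=1$ and $h=1$ on $[-1/4,1/4]$. It defines the density $\phi_z(x,y)=h(x^{(1)}-y^{(1)})$ on the unit cube, where the superscript denotes the first coordinate. The marginals are uniform, so $f=\phi_z$ and the mutual information is $I(h)=\int_0^1h\log h$.

A *plateau* is a subinterval of $[1/4,3/4]$ on which $h$ is constant. Take finitely many disjoint plateaux, of levels $t_j$, and change their lengths by amounts $\eta_j$ with $\sum\eta_j=\sum\eta_jt_j=0$, translating the pieces between them. We call the resulting profile $\tilde h$ a *stretching* of $h$. Clearly

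$$I(\tilde h)-I(h)=\sum_j\eta_j\,t_j\log t_j.\tag{3.1}$$

The mean of the estimator obeys a similar formula, in which $t\log t$ is replaced by a polynomial of slow growth.

**Lemma 3.1.** *For each large $N$ there is a polynomial $H_N$, with*

$$|H_N(t)|\le N^{A+2}\,|t|\,\mathrm e^{26\lambda(1+|t|)}\quad\text{for all }t\in\mathbb C,\tag{3.2}$$

*such that*

$$\mathcal E_{\tilde h}(\hat I_N)-\mathcal E_h(\hat I_N)=\sum_j\eta_jH_N(t_j)+o(1),\tag{3.3}$$

*uniformly over all profiles and all stretchings whose altered plateaux have length at least $2\delta$ both before and after the change.*

*Proof.* Splitting according to the value of $(k_x,k_y)$, we write each $\xi_i$ as a sum of at most $N^2$ terms. Each term $g$ is bounded by $N^A$ and is a function of the first $a$ entries of the $X$-list and the first $b$ entries of the $Y$-list, for fixed $a$ and $b$. Increasing $a$ or $b$ to $\lceil\log^2N\rceil$ if necessary, we have

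$$\log^2N\le a,b\le N^{1-\varepsilon}\quad\text{and}\quad ab\le\lambda N.$$

We treat one such term, and then sum over the terms and average over $i$.

Let $B_x$ be the part of the unit cube covered by the $a$th nearest neighbour ball of $X_i$, and let $\omega_x$ be its volume. Define $B_y$ and $\omega_y$ similarly, using $b$. By Chernoff's bound,

$$P(\omega_x>2a/N)=P\big(\mathrm{Bin}(N-1,2a/N)<a\big)\le\mathrm e^{-a/5}.$$

We may therefore restrict the expectation of $g$ to the event that $\omega_x\le2a/N$ and $\omega_y\le2b/N$. The total error is at most $2N^{A+2}\exp(-\frac15\log^2N)$, whatever the profile. A ball of radius $r\le1$ centred in $[0,1]^m$ covers a volume at least $r^m$ of that cube, so on this event both radii are at most $\delta/2$.

Condition on $Z_i=z=(x,y)$. The entries are determined by their label sets $\mathcal A$ and $\mathcal B$, together with the positions $x_j$ for $j\in\mathcal A$ and $y_j$ for $j\in\mathcal B$. Because the marginals are uniform, these data have density

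$$\prod_{j\in\mathcal A\cap\mathcal B}f(x_j,y_j)\prod_{j\in\mathcal A\setminus\mathcal B}\Big(1-\int_{B_y}f(x_j,\cdot)\Big)\prod_{j\in\mathcal B\setminus\mathcal A}\Big(1-\int_{B_x}f(\cdot,y_j)\Big)\Big(1-\omega_x-\omega_y+\int_{B_x\times B_y}f\Big)^{N-1-|\mathcal A\cup\mathcal B|}.\tag{3.4}$$

This involves $f$ only on $B_x\times B_y$. As a function of the displacements, it therefore involves $h$ only through the *window* $h_u$, which is the function $h(u+\cdot)$ on $[-\delta,\delta]$, where $u=x^{(1)}-y^{(1)}\pmod 1$. Multiply (3.4) by $g$ and by the density $h_u(0)$ of $Z_i$, and integrate over the entries in the restricted event. The restricted expectation takes the form $\int\Psi(z,h_u)\,\mathrm dz$, where the functional $\Psi$ does not depend on $h$.

Since $g$ sees only labels and displacements, $\Psi(z,\chi)$ is constant in $x^{(1)}$ on $[\delta/2,1-\delta/2]$ for each fixed window $\chi$, and likewise in $y^{(1)}$. If $1/8\le u\le7/8$ and $\delta<1/8$, the coordinates $x^{(1)}$ and $y^{(1)}$ cannot both lie outside that interval. The two boundary contributions are then separate, so the integral of $\Psi(z,\chi)$ over the $z$ with a given value of $u$ is a quantity $\bar\Psi(\chi)$ that does not depend on $u$. For $|u|<1/8$, the window is identically one. Hence the restricted expectation equals

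$$\text{constant}+\int_{1/8}^{7/8}\bar\Psi(h_u)\,\mathrm du.$$

A stretching changes by $\eta_j$ the measure of those $u$ for which $[u-\delta,u+\delta]$ lies within the $j$th plateau. The remaining values of $u$ are translated, and their windows are unchanged. This gives (3.3), where the contribution of $g$ to $H_N(t)$ is the value of $\bar\Psi$ at the constant window $t$.

For this window, (3.4) is a polynomial $p(t)$. Write $s=|\mathcal A\cap\mathcal B|$. Since $\omega_x,\omega_y\le1/2$,

$$\frac{|p(t)|}{p(1)}\le|t|^s\exp\big(|t-1|(2a\omega_y+2b\omega_x+4N\omega_x\omega_y)\big)\le|t|^s\,\mathrm e^{24\lambda(1+|t|)}.$$

Now $p(1)$ is the density of the entries when $X$ and $Y$ are independent. In that case $s$ is hypergeometric, with $\mathcal E\binom sl\le(ab/(N-1))^l/l!$, and so $\mathcal E|t|^s\le\mathcal E(1+|t|)^s\le\mathrm e^{2\lambda|t|}$. The contribution of $g$ thus has modulus at most $N^A|t|\mathrm e^{26\lambda(1+|t|)}$, which proves (3.2). ■

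We apply the lemma through divided differences. For an entire function $F$ and a circle enclosing the distinct points $t_0,\dots,t_D$, recall that

$$F[t_0,\dots,t_D]=\sum_j\frac{F(t_j)}{\prod_{l\ne j}(t_j-t_l)}=\frac1{2\pi\mathrm i}\oint\frac{F(t)\,\mathrm dt}{\prod_j(t-t_j)}.\tag{3.5}$$

### (*b*) *Smooth densities*

*Proof of theorem 2.3*(ii). Along a subsequence, $\lambda\le N^{-\theta}$ for some $\theta>0$. Fix an integer $D>1+(A+2)/\theta$ and distinct levels $t_0,\dots,t_D$ in $(1/2,3/2)$. Choose a smooth profile $h$, with values in $[1/2,3/2]$, that has a plateau at each level. The condition $\int_0^1h=1$ can be met by taking $h(1-u)=2-h(u)$.

Put $\eta_j=c/\prod_{l\ne j}(t_j-t_l)$, with $c>0$ small. Divided differences of order $D\ge2$ annihilate affine functions, so these numbers define a smooth stretching $\tilde h$. The $D$th derivative of $t\log t$ has no positive zeros, so (3.1) and the mean value theorem for divided differences give $I(\tilde h)\ne I(h)$.

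On the other hand, (3.2) and (3.5) on the circle $|t|=1/\lambda$ give

$$H_N[t_0,\dots,t_D]=\mathcal O(N^{A+2}\lambda^{D-1})\to0.$$

By (3.3), $\mathcal E_{\tilde h}(\hat I_N)-\mathcal E_h(\hat I_N)\to0$ along the subsequence. The estimator therefore fails for $h$ or for $\tilde h$. ■

### (*c*) *Heavier tails*

For theorem 2.2(ii), the number of levels that we use must grow with $N$. We first construct weights for infinitely many levels, using the infinite product of Ingham (1934).

**Lemma 3.2.** *For $0<\beta<1$, there is an even entire function $v$, real on the real line, such that $|v(\zeta)|\le\mathrm e^{|\zeta|/4}$ and the numbers $w_j=(-1)^jv(j)$, $j\in\mathbb Z$, satisfy*

$$w_j=\mathcal O\big(\mathrm e^{-|j|^\beta}\big),\qquad\sum_jw_jj^2=0,\qquad\sum_jw_jj^2\log j^2>0.$$

*Proof.* Fix $\beta<\beta_1<1$, and let $\rho_l$ be proportional to $l^{-1/\beta_1}$ with $\sum_{l\ge1}\rho_l=1/4$. Let $\Theta$ be a sum of independent variables uniform on $[-\rho_l,\rho_l]$, and put

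$$v(\zeta)=\mathcal E\,\mathrm e^{\mathrm i\zeta\Theta}=\prod_l\frac{\sin\rho_l\zeta}{\rho_l\zeta}.$$

The bound on $|v|$ holds because $|\Theta|\le1/4$. For real $\zeta$, every factor has modulus at most one, and those with $\rho_l|\zeta|\ge\mathrm e$ have modulus at most $1/\mathrm e$. The number of the latter is of order $|\zeta|^{\beta_1}$, which gives the decay of $w_j$.

Up to a constant factor, the $w_j$ are the Fourier coefficients of the density of $\pi+\Theta$ on the circle. This density is smooth and vanishes near zero, so $\sum w_j=\sum w_jj^2=0$. For $t\ge0$ we have

$$t\log t=\int_0^\infty\Big(\frac t{1+s}-1+\frac s{t+s}\Big)\mathrm ds,$$

with an integrand of constant sign. By Fubini's theorem,

$$\sum_jw_jj^2\log j^2=\int_0^\infty s\,\mathcal E\Big(\sum_j\frac{\mathrm e^{\mathrm ij(\pi+\Theta)}}{j^2+s}\Big)\mathrm ds.$$

This is positive, since Poisson summation gives $\sum_j\mathrm e^{\mathrm ij\theta}/(j^2+s)=\pi s^{-1/2}\sum_{l\in\mathbb Z}\mathrm e^{-\sqrt s\,|\theta+2\pi l|}$. ■

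*Proof of theorem 2.2*(ii). We work along a subsequence on which $\lambda\log N$ is bounded. Put $D=\lceil(2A+8)\log N\rceil$, and fix $\kappa>0$ so small that $104\lambda\kappa D\le1/20$ for large $N$. Fix $2\alpha<\beta<1$, and put $\ell_j=c\exp(-j^\beta)$.

For each $\tau$ in the compact product space $[1,2]^{\mathbb N}$, define a profile $h_\tau$ as follows. Starting at $1/4$, lay down consecutive plateaux of level $\kappa j^2$ and length $\tau_j\ell_j$, for $j=1,2,\dots$. Fill the rest of $[1/4,3/4]$ with two plateaux, of levels $0$ and $2$, whose lengths make $\int_0^1h_\tau=1$. If $c$ is small, these two lengths exceed $1/8$ for every $\tau$. Since $\beta>2\alpha$,

$$\mathcal E\exp(f(Z)^\alpha)=\int_0^1h_\tau\exp(h_\tau^\alpha)<\infty.$$

Let $\Delta_N(\tau)=\mathcal E_{h_\tau}(\hat I_N)-I(h_\tau)$. The map $\tau\mapsto h_\tau$ is continuous into $L^1$, the estimator is bounded for each $N$, and $I(h_\tau)$ is a uniformly convergent series in the $\tau_j$. Hence $\Delta_N$ is continuous. Suppose, for a contradiction, that $\Delta_N(\tau)\to0$ for every $\tau$.

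Lengthening a plateau of level $t$ by $\eta$ shortens the filling plateau of level $2$ by $\eta t/2$. The plateau of level $0$ contributes nothing, because $H_N(0)=0$ by (3.2). We therefore put

$$H_N^\circ(t)=H_N(t)-\tfrac12tH_N(2),\qquad e_N(t)=H_N^\circ(t)-t\log(t/2).$$

Since $\ell_D=N^{-o(1)}$ exceeds $2\delta$ for large $N$, lemma 3.1 and (3.1) give

$$\Delta_N(\tau')-\Delta_N(\tau)=\sum_{j=1}^D(\tau_j'-\tau_j)\,\ell_j\,e_N(\kappa j^2)+o(1),\tag{3.6}$$

uniformly over pairs that differ only in the first $D$ coordinates. Changing a single coordinate shows that $e_N(\kappa j^2)\to0$ for each fixed $j$.

We now argue as in the Vitali–Hahn–Saks theorem. Given $\theta>0$, the closed sets

$$\{\tau:|\Delta_N(\tau)|\le\theta\text{ for all }N\ge N_0\},\qquad N_0=1,2,\dots,$$

cover the space. By Baire's theorem one of them has an interior point, and so contains every $\tau$ whose first $J$ coordinates take certain prescribed values. In (3.6), choose $\tau$ and $\tau'$ with these first coordinates, and with $\tau_j'-\tau_j$ equal to the sign of $e_N(\kappa j^2)$ for $J<j\le D$. Then

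$$\sum_{J<j\le D}\ell_j|e_N(\kappa j^2)|\le2\theta+o(1).$$

The first $J$ terms tend to zero and $\theta$ is arbitrary, so

$$\sum_{j=1}^D\ell_j\,|e_N(\kappa j^2)|\to0.\tag{3.7}$$

To contradict (3.7), let $q_j=D!^2/((D-j)!\,(D+j)!)$ for $|j|\le D$. Then $0<q_j\le1$, and $q_j\to1$ for each fixed $j$. On the circle $|\zeta|=2D$ we have $\prod_{|j|\le D}|\zeta-j|\ge2D(3D^2)^D$. Thus, by (3.5) and the inequality $D!\le D^D$, every entire function $F$ satisfies

$$\Big|\sum_{|j|\le D}(-1)^jq_jF(j)\Big|=D!^2\,\big|F[-D,\dots,D]\big|\le3^{-D}\max_{|\zeta|=2D}|F(\zeta)|.$$

Take $F(\zeta)=v(\zeta)H_N^\circ(\kappa\zeta^2)$, with $v$ from lemma 3.2. By (3.2) and the choice of $\kappa$,

$$\sum_{|j|\le D}w_jq_jH_N^\circ(\kappa j^2)=\mathcal O\big(3^{-D}\,\mathrm e^{D/2}\,N^{A+2}D^2\,\mathrm e^{D/20}\big)=\mathcal O\big(N^{A+2}D^2\mathrm e^{-D/2}\big)\to0.$$

Dominated convergence and lemma 3.2 now give

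$$\sum_{|j|\le D}w_jq_je_N(\kappa j^2)\to-\kappa\sum_jw_jj^2\log j^2<0.$$

But $e_N(0)=0$ and $w_jq_j=\mathcal O(\ell_{|j|})$, so the same sum tends to zero by (3.7). This contradiction completes the proof. ■

## 4. Estimators that attain the thresholds

### (*a*) *Products of balls*

Let $\mu$, $\mu_x$ and $\mu_y$ be the laws of $Z$, $X$ and $Y$, and put $\nu=\mu_x\otimes\mu_y$, so that $f=\mathrm d\mu/\mathrm d\nu$. Writing $B_x(r)$ for the open ball of radius $r$ about $x$, define

$$f_{r,s}(x,y)=\frac{\mu(B_x(r)\times B_y(s))}{\nu(B_x(r)\times B_y(s))},\qquad f^*=\sup_{r,s}f_{r,s},\qquad f_*=\inf_{r,s}f_{r,s}.$$

Our two radii will be unrelated, so we must differentiate along boxes of arbitrary eccentricity. This is possible because $I<\infty$ means exactly that $f\log^+f$ is $\nu$-integrable. That is the hypothesis of Jessen *et al.* (1935), whose argument for convergence we follow.

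We use two consequences of Besicovitch's covering lemma (Wheeden & Zygmund 1977, §10.5; Mattila 1995, ch. 2). First, finite Borel measures $\rho$ and $\rho'$ on $\mathbb R^d$ satisfy

$$\rho\Big\{x:\sup_r\frac{\rho'(B_x(r))}{\rho(B_x(r))}>t\Big\}\le\frac{C_d\,\rho'(\mathbb R^d)}t.\tag{4.1}$$

Second, for $\rho$-almost every $x$, the $\rho$-averages of an integrable function over $B_x(r)$ converge to its value at $x$ as $r\to0$.

**Lemma 4.1.** *If $I<\infty$, then $f_{r,s}(Z)\to f(Z)$ almost surely as $r,s\to0$, and $\mathcal E\sup_{r,s}|\log f_{r,s}(Z)|<\infty$. If $f$ satisfies (2.2), then so does $f^*$.*

*Proof.* Let $\mathcal M_x^+$ and $\mathcal M_x^-$ take the supremum and infimum over $r$ of the $\mu_x$-averages on $B_x(r)$, with $y$ held fixed. Define $\mathcal M_y^\pm$ similarly. Then

$$\mathcal M_y^-\mathcal M_x^-f\le f_*\le f^*\le\mathcal M_y^+\mathcal M_x^+f.$$

For integrable $g\ge0$ and either variable, (4.1) applied on each section gives

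$$\nu\{\mathcal M^+g>t\}\le\frac Ct\int_{\{g>t/2\}}g\,\mathrm d\nu,\qquad\int_{\{\mathcal M^-g<1/t\}}g\,\mathrm d\nu\le\frac Ct.\tag{4.2}$$

For the first inequality, $\rho$ is the marginal law and $\rho'$ has density $g\mathbf 1\{g>t/2\}$ with respect to it. For the second, $\rho'$ is the marginal law and $\rho$ has density $g$. Integrating the first inequality in $t$ shows that $\mathcal M_x^+f\in L^1(\nu)$. It also shows that $\|\mathcal M^+g\|_p\le C\|g\|_p$ for $p\ge2$, with $C$ independent of $p$.

Let $d_\eta(x,y)$ be the supremum over $r\le\eta$ of the absolute difference between $f(x,y)$ and the $\mu_x$-average of $f(\cdot,y)$ on $B_x(r)$. It is integrable, being at most $f+\mathcal M_x^+f$, and it tends to zero almost everywhere as $\eta\to0$. Differentiating $d_\eta$ and $f$ in the variable $y$ gives $\limsup_{r,s\to0}|f_{r,s}-f|\le d_\eta$ almost everywhere. Letting $\eta\to0$ along a sequence proves the convergence.

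For $t>1$, (4.2) gives

$$\nu\{f^*>t^2\}\le Ct^{-2},\qquad\mu\{\mathcal M_x^-f<1/t\}\le C/t,\qquad\nu\{\mathcal M_x^-f\ge1/t,\ f_*<t^{-3}\}\le Ct^{-2},$$

where $C$ may now depend on $f$. Since $\mu(E)\le\mu\{f>t\}+t\nu(E)$ for every measurable set $E$, it follows that

$$\mu\{f^*>t^2\}+\mu\{f_*<t^{-3}\}\le2\mu\{f>t\}+C/t.$$

Integration against $\mathrm dt/t$ over $t>1$ proves the second assertion.

Finally, for each integer $l\ge1$, Hölder's inequality in $L^{l+1}(\nu)$ gives

$$\mathcal E\big(f^*(Z)^l\big)\le\|f\|_{l+1}\|f^*\|_{l+1}^l\le C^l\,\mathcal E\big(f(Z)^l\big).$$

Summing the power series of $\cosh(c\sqrt t)$, for a sufficiently small $c$, proves the last assertion. ■

### (*b*) *Counting shared neighbours*

Fix $0<\varepsilon<1/2$ and integers $K_x,K_y$ between $N^\varepsilon$ and $N^{1-\varepsilon}$. Put $M=\lfloor N/2\rfloor$ and, from now on, $\lambda=K_xK_y/M$.

For $i\le M$, let $U_i$ be the open ball about $X_i$ whose boundary passes through its $K_x$th nearest neighbour among $X_1,\dots,X_M$. Let $V_i$ be the corresponding ball about $Y_i$, using $K_y$. Let $S_i$ be the number of the points $Z_{M+1},\dots,Z_{2M}$ that lie in $U_i\times V_i$. We consider the estimators

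$$\hat I_g=\frac1M\sum_{i=1}^Mg(S_i),$$

where $g$ depends on $N$ and, for large $N$, satisfies

$$|g(0)|\le\Gamma,\qquad|g(j)-g(j-1)|\le\Gamma/j\quad(j\ge1),\qquad\Gamma=2N^{\varepsilon/4}.\tag{4.3}$$

To find $S_i$, read the two lists until they have produced $K_x$ and $K_y$ labels not exceeding $M$, and count their common labels in $(M,2M]$. The labels of each list are in uniformly random order. By Hoeffding's inequality, more than $3K_x$ or $3K_y$ entries are needed with probability at most $2\exp(-cN^\varepsilon)$. Returning zero in that event turns $\hat I_g$ into a list estimator with budget $9K_xK_y$, and changes it by $o(1)$ in mean.

Let $\Pi_u$ denote a Poisson variable of mean $u$, and put

$$G(t)=\mathcal E\,g(\Pi_{\lambda t}),\qquad T_i=M\mu(U_i\times V_i)/\lambda.$$

**Lemma 4.2.** *If $I<\infty$, then $\mathcal E|\log T_1-\log f(Z_1)|\to0$. If also (4.3) holds and $\mathcal E|G(T_1)-\log T_1|\to0$, then $\hat I_g$ is consistent in mean.*

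*Proof.* If $r$ and $s$ are the radii of $U_1$ and $V_1$, then

$$T_1=f_{r,s}(Z_1)W_xW_y,\qquad W_x=\frac{M\mu_x(U_1)}{K_x},\qquad W_y=\frac{M\mu_y(V_1)}{K_y}.\tag{4.4}$$

The variable $\mu_x(U_1)$ has the beta distribution with parameters $K_x$ and $M-K_x$. Hence $W_x$ has mean one and variance at most $1/K_x$, and

$$\mathcal E\log W_x=\psi(K_x)-\psi(M)+\log(M/K_x)\to0.$$

Since $|\log w|\le2|w-1|-\log w$, we have $\mathcal E|\log W_x|\to0$, and likewise for $W_y$. The radii tend to zero in probability, because the centres lie in the supports of the marginals and the probability measures of the balls tend to zero. The first assertion now follows from lemma 4.1 by dominated convergence.

Next condition on $Z_1,\dots,Z_M$, so that $S_i$ is binomial with parameters $M$ and $p_i=\mu(U_i\times V_i)$. If $S$ is a sum of $M-1$ independent variables of mean $p>0$, each of them Bernoulli or Poisson, then

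$$\mathcal E\frac1{S+1}=\int_0^1\mathcal E(t^S)\,\mathrm dt\le\int_0^1\mathrm e^{-(M-1)p(1-t)}\,\mathrm dt\le\frac2{Mp}.\tag{4.5}$$

Bernoulli and Poisson variables of mean $p$ can be coupled with mean absolute difference at most $p^2$. Replacing the summands of $S_i$ one at a time, and using (4.3) and (4.5), we find that the conditional mean of $g(S_i)$ is within $2\Gamma p_i$ of $G(T_i)$. The expectation of this error is at most $2\Gamma K_x/M$, which tends to zero.

For the variance, we use the argument of Stone (1977) to show that no point $w$ lies in more than $2^mK_x$ of the balls $U_i$. Consider the balls that contain $w$ and have their centres in a given orthant with vertex $w$. The ball whose centre is farthest from $w$ contains all of these centres, so there are at most $K_x$ of them.

The Efron–Stein inequality bounds the conditional variance of $\hat I_g$ by $M$ times the mean square change caused by deleting $Z_{2M}$. If $S_i'$ is the count after the deletion, this bound is at most

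$$\frac{\Gamma^2}M\,\mathcal E\Big(\sum_i\frac{\mathbf 1\{Z_{2M}\in U_i\times V_i\}}{S_i'+1}\Big)^2\le\frac{2^mK_x\Gamma^2}M\sum_ip_i\,\mathcal E\frac1{S_i'+1}\le\frac{2^{m+1}K_x\Gamma^2}M\to0.$$

Thus $\hat I_g-M^{-1}\sum G(T_i)\to0$ in mean. By symmetry and the hypothesis, we may replace each $G(T_i)$ by $\log f(Z_i)$, and the law of large numbers completes the proof. ■

### (*c*) *A Laguerre correction*

Let $L_l$ be the Laguerre polynomials, let $\gamma$ be Euler's constant, and put $R=\frac12\varepsilon\log N$. We propose the estimator

$$\hat I_{\mathrm L}=\frac1M\sum_{i=1}^M\Big(\psi(S_i+1)-\sum_{l=1}^{S_i}\frac{L_l(R)}l\Big)-\log\frac{RK_xK_y}M-\gamma.\tag{4.6}$$

**Theorem 4.3.** *Suppose that $N^\varepsilon\le K_x,K_y\le N^{1-\varepsilon}$ and $K_xK_y\log N/N\to\infty$. Then $\hat I_{\mathrm L}$ is consistent in mean for every density with $I<\infty$.*

*Proof.* We use the following classical facts about $L_j$ and the Bessel function $J_0$, valid for $R,u,x>0$ (Abramowitz & Stegun 1964, chs 11 and 22; Szegő 1975, chs 5 and 7):

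$$|L_j(R)|\le\mathrm e^{R/2},\qquad\sum_{j\ge0}L_j(R)\frac{u^j}{j!}=\mathrm e^uJ_0(2\sqrt{Ru}),\qquad|J_0(x)|\le\min\{1,x^{-1/2}\},$$

$$\int_0^x\frac{1-J_0(s)}s\,\mathrm ds=\log\frac x2+\gamma+\int_x^\infty\frac{J_0(s)}s\,\mathrm ds.$$

The estimator (4.6) is $\hat I_g$ with

$$g(j)=\sum_{l=1}^j\frac{1-L_l(R)}l-\log(R\lambda)-2\gamma,$$

and (4.3) holds because $\mathrm e^{R/2}=N^{\varepsilon/4}$. Since $L_0=1$,

$$\frac{\mathrm d}{\mathrm du}\mathcal E\,g(\Pi_u)=\mathcal E\,\frac{1-L_{\Pi_u+1}(R)}{\Pi_u+1}=\frac{\mathcal E(1-L_{\Pi_u}(R))}u=\frac{1-J_0(2\sqrt{Ru})}u.$$

Integrating from $0$ to $\lambda t$, we obtain the exact formula

$$G(t)=\log t+2\int_{2\sqrt{R\lambda t}}^\infty\frac{J_0(s)}s\,\mathrm ds.\tag{4.7}$$

By hypothesis $R\lambda\to\infty$, so $G(t)-\log t\to0$ uniformly on $t\ge t_0$, for each $t_0>0$. Once $R\lambda\ge1$, we also have $|G(t)-\log t|\le4+|\log t|$ for all $t>0$. The variables $\log T_1$ converge in mean by lemma 4.2, and are therefore uniformly integrable. Hence $\mathcal E|G(T_1)-\log T_1|\to0$, and lemma 4.2 gives the result. ■

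*Proof of theorem 2.2*(i). Apply theorem 4.3 with

$$\varepsilon=\tfrac13,\qquad K_x=K_y=\big\lfloor\tfrac13\min\{\Lambda_N,N\}^{1/2}\big\rfloor,\tag{4.8}$$

and cut off the reading as in §4*b*. The resulting budget is $9K_xK_y\le\Lambda_N$. ■

### (*d*) *Lighter tails*

We use Bernstein's weighted approximation theorem (Lubinsky 2007): for $c>0$, a continuous function on $\mathbb R$ that is $o(\mathrm e^{c|x|})$ at infinity can be approximated by polynomials in the norm $\sup_x\mathrm e^{-c|x|}|\cdot|$.

*Proof of theorem 2.3*(i). Take the parameters (4.8), so that $\lambda\le1$ and $\lambda=N^{-o(1)}$. Applying Bernstein's theorem in the variable $x=\sqrt t$ and taking even parts, we obtain polynomials $P_1,P_2,\dots$ with

$$\big|P_l(t)-\log\max\{t,1/l\}\big|\le l^{-1}\mathrm e^{\sqrt t/l}\quad\text{for all }t\ge0.$$

Write $P_l(t)=\sum_{r=0}^dc_rt^r$, and put $J=\lceil\log^3N\rceil$. Let $l=l(N)$ tend to infinity so slowly that, for large $N$,

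$$d\le J/2\quad\text{and}\quad(J/\lambda)^d\sum_r|c_r|\le N^{\varepsilon/8}.$$

This choice does not depend on the density. Define

$$g(j)=\mathbf 1\{j\le J\}\sum_{r=0}^dc_r\lambda^{-r}j(j-1)\cdots(j-r+1).$$

Then $|g|\le N^{\varepsilon/8}$ and $g$ vanishes beyond $J$, so (4.3) holds. The factorial moments of the Poisson distribution give $G(t)=\sum_rc_rt^rP(\Pi_{\lambda t}\le J-r)$. Hence, uniformly for $t\le J/8$,

$$|G(t)-P_l(t)|\le N^{\varepsilon/8}P(\Pi_{J/8}>J/2)\le N^{\varepsilon/8}\mathrm e^{-J/5}\to0.$$

Suppose that (2.2) holds, so that in particular $I<\infty$. Let $E$ be the event that $W_x\le2$, $W_y\le2$ and $f^*(Z_1)\le J/32$. By Chebyshev's inequality and lemma 4.1, its complement has probability $\mathcal O(N^{-\varepsilon})$. Since $|G|\le N^{\varepsilon/8}$ and $\log T_1$ is uniformly integrable, the complement contributes $o(1)$ to $\mathcal E|G(T_1)-\log T_1|$.

On $E$ we have $T_1\le4f^*(Z_1)\le J/8$ by (4.4), and therefore

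$$|G(T_1)-\log T_1|\le o(1)+l^{-1}\exp\big(2\sqrt{f^*(Z_1)}/l\big)+|\log T_1|\,\mathbf 1\{T_1<1/l\}.$$

The expectation of the right-hand side tends to zero, by lemma 4.1 and uniform integrability. Lemma 4.2 and the cut-off of §4*b* complete the proof. ■

## 5. Conclusion

For list estimators in the sense of definition 2.1, the balance between the two marginal counts that Evans observed cannot be improved: the exponents of the list lengths must add up to at least one. By theorem 4.3, every pair of positive exponents with sum one is attainable. Consistency in mean for all densities of finite mutual information is possible exactly when the budget grows faster than $N/\log N$. Under Hardy's condition (2.2), any budget $N^{1-o(1)}$ is enough.

Our lower bounds concern the greatest depth to which the lists are read, rather than running time. They do not apply to methods that search the joint space, or to hashing methods such as that of Noshad *et al.* (2019). They rule out asymptotic unbiasedness, and hence consistency in mean. We do not know whether they extend to consistency in probability, or whether the two side conditions in (2.1) can be removed. The results are asymptotic, and we have not tested (4.6) numerically.
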